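# Correlation Sketches for Similarity Joins: The Price of Inexact Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation Sketches estimate the correlation between columns of two unjoined tables by hashing their join keys, and so require matching keys to be identical. We ask how large the sketches must be when matching keys are only close. Suppose that keys are Euclidean vectors, that each joined pair lies within distance 1 of the entity it describes, and that distinct entities are at distance at least $c>2$. For tables with $N$ rows and a join with $t$ rows, we show that the optimal sketch size is
$$\frac Nt\cdot t^{\,2/c^2\pm o(1)},$$
up to factors polylogarithmic in $N$. The upper bound changes only the hash function of the original sketch and recovers a nearly uniform sample of the join in any dimension. The lower bound holds for arbitrary sketches, even for telling correlation $+1$ from $-1$ under a plain distance threshold. Polynomial size remains necessary when 99% of the rows join and all non-matching keys are farther apart than the threshold by any constant factor.

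## 1 Introduction

Santos et al. [1] introduced join-correlation queries, which search a collection for tables that join with a query table and contain a column correlated with it. Their Correlation Sketches keep the rows whose keys have the smallest hash values. Equal keys hash equally, so two sketches built separately share a uniform sample of the join. Tables from different sources, however, often name the same entity differently.

*Example 1: Names.* One agency publishes inspection scores by restaurant, and another publishes complaint counts. "Joe's Pizza" and "JOES PIZZA INC" have nearby embeddings but unrelated hash values.

*Example 2: Catalogs.* A catalog stores a sketch of each of many remote tables and looks for correlated pairs. The rule for matching keys is chosen after the sketches have been collected.

Both examples are covered by the following definition.

**Definition 1 (Separated Similarity Join).** A table is a set of at most $N$ rows $\langle k,x_k\rangle$ with distinct keys $k\in\mathbb R^d$. A *join condition* is a partial function that assigns to some pairs $(k,q)$ a *merged key* $m(k,q)\in\mathbb R^d$ within distance 1 of both $k$ and $q$. The join of $\mathcal T_X$ and $\mathcal T_Y$ has a row $\langle m(k,q),x_k,y_q\rangle$ for every pair of rows on which $m$ is defined. It is *$c$-separated* if the merged keys of different rows are at distance at least $c$.

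The merged key may be the dictionary entry to which both keys resolve, or simply their midpoint. Throughout, $t$ is the number of rows in the join, $c>2$, and
$$\beta=2/c^2.$$

**Between Hashing and Independent Sampling.** The design in [1] is motivated by comparing two extremes. With hashing, about $N/t$ rows per table suffice to see one joined row. With independent samples, about $N/\sqrt t$ are needed. We ask what lies between them: *how much coordination survives when keys are only close?*

**Our Approach: A Hash Function That Varies Slowly.** We use a random function that gives comparable values to nearby keys and has its minimum almost uniformly distributed over any $c$-separated set. For the lower bounds, we use the fact that a table has no row order. A short sketch therefore carries little information about each individual row.

**Contributions.**

- We give a sketch with $(N/t)\,t^{\beta+o(1)}$ rows that yields a nearly uniform sample of any $c$-separated join (Section 3).
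- We prove that no sketch of any kind achieves a smaller exponent for estimating correlation (Section 4.2). The two extremes in [1] are the limits $c\to\infty$ and $c\to2$.
- We consider distance joins in which non-matching keys are $\kappa$ times farther apart than the threshold. The exponent for sampling lies between $1/(2\kappa^2)$ and $1/(2\kappa^2-1)$, whereas the standard use of locality-sensitive hashing gives $1/\kappa^2$. For correlation alone, the exponent is $\Theta(1/\kappa^2)$ (Section 4.3).

## 2 Preliminaries

### 2.1 Sketches and Distance Joins

A *sketching scheme* maps each table to a string that depends only on its set of rows and on a shared random seed. The two tables may use different maps. The estimator sees both strings, the seed, and the join condition. Our upper bound counts stored rows, and our lower bounds count bits.

A *distance join* with radius $r$ matches exactly the pairs with $\|k-q\|\le r$. It has *gap* $\kappa>2$ if any two rows that do not form a joined pair have keys at distance at least $\kappa r$. This includes two rows of the same table.

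### 2.2 Probabilistic Tools

We use four known facts.

**Poisson Races** (see [15]). Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and let $g_1,g_2,\dots$ be independent standard Gaussian vectors. Let $W>0$ be a function with $\theta=\mathbb E\,W(g_1)<\infty$. Then $\min_j\Gamma_j/W(g_j)$ is exponential with rate $\theta$. It is almost surely attained at a unique index $J$, and $g_J$ has density $W/\theta$ with respect to the Gaussian measure.

**Slepian's Lemma** [17]. Let $g$ be a standard Gaussian vector. If the vectors $v_i,v_i'$ all have the same norm and $\langle v_i,v_j\rangle\le\langle v'_i,v'_j\rangle$ for all $i,j$, then $\max_i\langle g,v_i\rangle$ stochastically dominates $\max_i\langle g,v'_i\rangle$.

**Hypercontractivity** [18]. Let $v$ be uniform on a hypercube, and obtain $v'$ by flipping each coordinate independently with probability $b\le1/2$. If $f,f'$ take values in $[0,1]$ and have means at most $p$, then $\mathbb E\,f(v)f'(v')\le p^{1/(1-b)}$.

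**Landau's Bound** [19]. The Bessel functions satisfy $|J_n(\tau)|\le\min(1,|\tau|^{-1/3})$ for all integers $n$ and real $\tau$.

## 3 Estimating Correlation over Similarity Joins

**Limitations of Locality-Sensitive Hashing.** Consider a distance join with gap $\kappa$ and $t=\Theta(N)$. One could replace each key by a locality-sensitive hash (LSH), tuned so that far keys collide with probability $1/N$, and then apply [1]. A matching pair survives with probability $N^{-1/\kappa^2-o(1)}$ [10], so this takes $N^{1/\kappa^2+o(1)}$ repetitions. That LSH exponent is optimal [11]. Data-dependent hashing does better [12], but it fits the hash function to one table, which the other table's sketch cannot see.

### 3.1 The Sketch

**Parameters.** Fix an upper bound $T\ge t$ and an error $\delta\le1/10$. Set
$$z=\sqrt{2\ln(1/\delta)},\qquad \ell=\sqrt{2\ln T}+2z,\qquad \sigma=\sqrt\beta\,\ell,\qquad L=e^{\sigma^2/2+\sigma z}.$$
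Expanding gives
$$L=T^{\beta}\exp\Big(O\big(\sqrt{\ln T\,\ln(1/\delta)}+\ln(1/\delta)\big)\Big).$$

**Sketch Construction.** The seed is the sequence $(\Gamma_j,g_j)$ of Section 2.2. Define
$$w_k(g)=\exp\big(\sigma\langle g,k\rangle-\sigma^2\|k\|^2/2\big),\qquad h(k)=\min_j\frac{\Gamma_j}{w_k(g_j)}.$$
The function $w_k$ is the density of $\mathcal N(\sigma k,I)$ with respect to $\mathcal N(0,I)$. Hence every $h(k)$ is exponential with rate 1. The sketch stores the $s$ rows with the smallest $h(k)$, including their keys.

### 3.2 Sampling from the Join

The estimator joins the two sketches and returns the joined row whose *merged* key has the smallest hash. It fails if no stored rows join. The following is the counterpart of Theorem 1 of [1], and its proof is in the appendix.

**Theorem 1.** *Suppose the join is $c$-separated and has $1\le t\le T$ rows, and let*
$$s\ge\frac{2\ln(1/\delta)}{\delta}\cdot\frac Nt\cdot L.$$
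*Then the output is within total variation distance $5\delta$ of a uniformly random row of the join.*

With $n$ independent seeds and $\delta=\alpha/(5n)$, the outputs are within distance $\alpha$ of $n$ independent uniform rows. Every estimator and confidence interval for such samples therefore carries over, with additional failure probability $\alpha$. This includes the Hoeffding intervals of [1]. For $T=O(t)$ and $n/\alpha=t^{o(1)}$, the total size is $(N/t)\,t^{\beta+o(1)}$ rows.

### 3.3 Discussion

The number of rows does not depend on the dimension. Nothing is assumed about rows that do not join, and the join condition is not needed when the sketch is built.

The saving over LSH has a specific source. The LSH analysis makes the *expected number* of competing entities in a bucket small. We only need competitors to be absent with high *probability*. For Gaussian noise, this weaker requirement is met at half the signal-to-noise ratio. Lemma 3 in the appendix proves this for every separated set.

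### 3.4 Implementation

The sketch can be built in one pass with a heap. Sketches of disjoint parts of a table are merged by keeping the $s$ smallest hashes.

The sequence defining $h$ can be truncated when merged keys have norm at most $R$. It suffices to keep the arrivals with
$$\Gamma_j\le2\ln(1/\delta)\,e^{\sigma^2R^2/2+\sigma Rz},$$
which adds $\delta$ to the error (Appendix A.1). For constant $R$ and $\delta$, there are $T^{\beta R^2+o(1)}$ such arrivals in expectation. Hashing therefore takes polynomial time for normalized embeddings with fixed thresholds.

## 4 Lower Bounds on Sketch Size

If the estimator held one table in full, $O(N/t)$ random rows of the other would reveal a joined row. One-way communication bounds therefore cannot explain the factor $t^\beta$. The argument must use the fact that both tables are sketched.

### 4.1 Sketching Unordered Rows

Let $P_+$ and $P_-$ be two distributions of a pair of items $(a,a')$ with the same marginals. For functions $f,f'$, write $P_\pm(f,f')=\mathbb E_\pm f(a)f'(a')$, and put
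$$\bar P=(P_++P_-)/2,\qquad\Delta=(P_+-P_-)/2.$$
Two quantities control what sketches can do:

- $\lambda$ is the least number with $|\Delta(f,f')|\le\lambda\|f\|_2\|f'\|_2$ for all $f,f'$.
- $\Phi(p)$ is the supremum of $\bar P(f,f')$ over $[0,1]$-valued $f,f'$ with means at most $p$.

The first measures what can be gained by summing features over rows. The second is the best probability of keeping both items when each side samples at rate $p$. We show that every sketch is limited by these two quantities.

**Lemma 1.** *Let $U$ and $V$ be finite-valued messages computed from $a$ and $a'$, respectively, with independent randomness. Suppose that $I(a;U)$ and $I(a';V)$ are at most $p/3$ nats. Then the laws of $(U,V)$ under $P_+$ and $P_-$ are within total variation distance $3\lambda p+\Phi(p)$.*

*Proof.* Let $f_u(a)=\Pr[U=u\mid a]/\Pr[U=u]$, and define $f'_v$ similarly. Then
$$\Pr\nolimits_\pm[U=u,V=v]=\Pr[U=u]\Pr[V=v]\,P_\pm(f_u,f'_v).$$
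The form $\Delta$ vanishes when either argument is constant. The distance is therefore
$$\mathbb E_{u,v}\,|\Delta(f_u-1,\,f'_v-1)|,$$
where $u$ and $v$ are drawn independently from their marginals.

Split $f_u-1=f_u^{\rm lo}+f_u^{\rm hi}$, where $f_u^{\rm hi}=(f_u-1)\mathbf 1[f_u>2]\ge0$. Let $\psi(x)=x\ln x-x+1$. We have $I(a;U)=\mathbb E_u\mathbb E_a\,\psi(f_u(a))$, and for $x\ge0$,
$$\psi(x)\ge\frac{(x-1)^2}{2+\frac23(x-1)}\ge\tfrac13\min\{(x-1)^2,|x-1|\}.$$
It follows that
$$\mathbb E_u\|f_u^{\rm lo}\|_2^2+\mathbb E_u\|f_u^{\rm hi}\|_1\le p.$$

Put $F=\mathbb E_uf_u^{\rm hi}$. Since $\mathbb E_uf_u=1$ pointwise, $F$ takes values in $[0,1]$. Its mean is at most $p$, so $\|F\|_2\le\sqrt p$. Make the same definitions on the other side.

Write $\Delta(f,f')=\langle f,Kf'\rangle$, where $\|K\|=\lambda$. The four terms are bounded as follows.

- The low–low term is at most $\lambda\,\mathbb E_u\|f_u^{\rm lo}\|_2\,\mathbb E_v\|f_v'^{\,\rm lo}\|_2\le\lambda p$.
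- Since $f_u^{\rm hi}\ge0$, the high–low term is at most $\mathbb E_v\langle F,|Kf_v'^{\,\rm lo}|\rangle\le\lambda p$. The low–high term is symmetric.
- The high–high term is at most $\mathbb E_{u,v}\bar P(f_u^{\rm hi},f_v'^{\,\rm hi})=\bar P(F,F')\le\Phi(p)$. ∎

Now draw $n$ independent *planted pairs*, all from $P_+$ or all from $P_-$. Give each side its half of every pair, together with $D$ independent *private items* from its marginal.

**Lemma 2.** *Suppose each side computes an $s$-bit sketch from the shared seed and its multiset of items. Then the two joint laws of the seed and the sketches are within total variation distance*
$$n\big(3\lambda p+\Phi(p)\big),\qquad p=3s/D.$$

*Proof.* Fix the seed and switch the planted pairs from $P_+$ to $P_-$ one at a time. When switching $(a,a')$, condition on all other planted pairs. The first sketch $U$ is then a symmetric function of $D+1$ independent, identically distributed items, one of which is $a$.

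By symmetry, these items have equal mutual information with $U$. By independence, these quantities sum to at most $H(U)\le s$. Thus $I(a;U)\le s/D$, and likewise on the other side. The private items of the two sides are independent, so Lemma 1 bounds each switch. ∎

### 4.2 The Optimal Exponent

**Theorem 2.** *Fix $c>2$ and $0<\gamma<2/c^2$. For all large $t$ and all $N\ge6t$, there is a distance join condition in dimension $O(\log N)$ with the following property. Consider $N$-row tables with values $\pm1$ whose join is $c$-separated and has between $t$ and $2t$ rows. Any scheme that distinguishes Pearson correlation $+1$ from $-1$ on all such tables, with probability at least $2/3$, uses*
$$\Omega\Big(\frac Nt\cdot\frac{t^\gamma}{\log N}\Big)$$
*bits. This holds even if keys have $O(\log N)$ bits per coordinate and both joined columns have variance at least $1/2$.*

A row of these tables takes $O(\log^2N)$ bits, and one joined row decides the question. Theorems 1 and 2 therefore match up to a factor $t^{o(1)}\operatorname{polylog}N$.

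### 4.3 Joins with a Gap

The tables in Theorem 2 contain non-matching pairs just beyond the threshold. Excluding them does not make sampling much cheaper.

**Corollary 1.** *Fix $\kappa>2$, and consider distance joins with gap $\kappa$ and $\Theta(t)$ rows, where $N\ge6t$. A nearly uniform joined row can be recovered from sketches with $(N/t)\,t^{1/(2\kappa^2-1)+o(1)}$ rows. Recovering the two values of any joined row with probability $2/3$ requires $(N/t)\,t^{1/(2\kappa^2)-o(1)}/\log N$ bits, even for values of $O(\log N)$ bits.*

For $\kappa=3$, the exponent is between $1/18$ and $1/17$, compared with $1/9$ for LSH.

A sketch might estimate correlation without recovering a row. It still needs polynomial size.

**Theorem 3.** *Let $\kappa>2$. Any scheme that distinguishes Pearson correlation $+1$ from $-1$ with probability at least $2/3$, on distance joins with gap $\kappa$, uses $\Omega(N^{1/(150\kappa^2)})$ bits. This holds even if keys lie in $\{0,1\}^d$ with $d\le\log_2N$, 99% of each table's rows join, and each joined column has equally many values $+1$ and $-1$.*

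With identical keys and the same overlap, a Correlation Sketch with $O(1)$ rows solves this problem. The proof gives the same bound for distinguishing 99% overlap from an empty join, so it also applies to estimating joinability.

## 5 Related Work

**Sketches for Equi-Joins.** Correlation Sketches [1] have been refined through weighted sampling [2] and extended to mutual information [3]. Limits on join sampling and set-intersection summaries appear in [4, 5]. These works match keys exactly.

**Similarity Joins.** PEXESO [6] and MosaicJoin [7] find joinable columns using embeddings. MosaicJoin stores representatives chosen by $k$-center and bounds the error of subsampling the query, relative to the score on those representatives. Lee, Ng and Shim [8] estimate similarity-join size using an LSH index. Chen and Zhang [9] sample well-separated entities from a single stream with near-duplicates, and our separation assumption resembles theirs. We know of no earlier matching bounds for separately built sketches of a similarity join.

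**Hashing.** Our hash is the reciprocal of Smith's max-stable process [14], and is an instance of the Poisson functional representation [15]. It is related to the ball-carving hash of Andoni and Indyk [10]. The exponent $1/(2\kappa^2-1)$ is also that of data-dependent near-neighbor search [12], although our hash is independent of the data. The comparison step in Lemma 3 is a case of the Hüsler–Reiß ordering proved by Corradini and Strokorb [16]. We include a short proof.

**Lower Bounds.** Correlation testing has been studied for aligned samples under communication limits [23], and for shuffled samples without such limits [24]. Hidden correspondences also drive the sketching lower bounds of [25]. Noisy hypercube instances are standard in LSH lower bounds [13]. The proof of Theorem 2 uses a low-dimensional threshold predicate with very small discrepancy, a phenomenon established by Hatami, Hosseini and Lovett [22]. The random cosets in Theorem 3 come from Khot and Naor [20] and Andoni, Indyk and Krauthgamer [21]. The latter obtain logarithmic communication bounds from them, and Lemma 2 is what gives a polynomial bound in our setting.

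## 6 Conclusion

Inexact keys multiply the optimal size of a correlation sketch by $t^{2/c^2}$, up to lower-order factors. Keeping the rows with the smallest hashes remains optimal once the hash function is chosen appropriately.

Our analysis assumes ideal randomness, and we have not optimized hashing time or run experiments. For joins with a gap, the constant in the exponent $\Theta(1/\kappa^2)$ for correlation remains open, as does the small difference between the two exponents in Corollary 1.

## A Appendix

### A.1 Proof of Theorem 1

Let $(k_i,q_i)$, for $i\le t$, be the joined pairs, and let $m_i$ be their merged keys. Put $W=\max_iw_{m_i}$ and $\theta=\mathbb E\,W(g)$. We use the bound $\Pr[\mathcal N(0,1)\ge x]\le\frac12e^{-x^2/2}$ for $x\ge0$.

**Lemma 3.** $\theta\ge(1-\delta)t$.

*Proof.* Let $\phi$ be the standard Gaussian density. For points $v_1,\dots,v_t$, define
$$\theta(v)=\int\max_i\phi(g-v_i)\,dg=\mathbb E\max_ie^{\langle g,v_i\rangle-\|v_i\|^2/2}.$$
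This quantity is continuous in the points. It is unchanged by translating them or by appending the same coordinate to all of them.

We need $\theta(v)$ for $v_i=\sigma m_i$, whose pairwise distances are at least $\sigma c=\sqrt2\,\ell$. Append an arbitrarily small multiple of the basis vector $e_i\in\mathbb R^t$ to $v_i$. This makes the points affinely independent and decreases no distance, so by continuity it suffices to treat that case.

Affinely independent points lie on a sphere. After translating and appending a common coordinate, we may assume that they all have the same norm $R\ge\ell$. The points $v'_i=(\ell e_i,\sqrt{R^2-\ell^2})$ also have norm $R$, and for $i\ne j$,
$$\langle v_i,v_j\rangle\le R^2-\ell^2=\langle v'_i,v'_j\rangle.$$
Slepian's lemma gives
$$\theta(v)\ge\theta(v')=\theta(\ell e_1,\dots,\ell e_t)=t\,\Pr\big[\ell+Z_1>\max_{j\ge2}Z_j\big],$$
where the $Z_j$ are independent standard normals. The last event fails with probability at most
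$$\Pr[Z_1\le-z]+t\Pr\big[Z_1\ge\sqrt{2\ln T}+z\big]\le\delta/2+\delta/2.\qquad∎$$

**The winning row is nearly uniform.** Let
$$H=\min_ih(m_i)=\min_j\Gamma_j/W(g_j).$$
Almost surely, these minima are attained at unique indices $I$ and $J$. Put $G=g_J$. By the Poisson race, $H$ is exponential with rate $\theta$, and $(I,G)$ has density
$$\theta^{-1}\,\phi(g-\sigma m_i)\,\mathbf 1[w_{m_i}(g)=W(g)].$$

Let $I'$ be uniform on $\{1,\dots,t\}$, and let $Z$ be an independent standard Gaussian vector. The density above is that of $(I',\sigma m_{I'}+Z)$, conditioned on an event of probability $\theta/t\ge1-\delta$. We can therefore couple the two so that $I=I'$ and $G=\sigma m_I+Z$, except with probability $\delta$.

**Both of its keys have small hashes.** For $G=\sigma m+Z$ and $\|m-k\|\le1$,
$$\ln\frac{w_m(G)}{w_k(G)}=\frac{\sigma^2}2\|m-k\|^2+\sigma\langle Z,m-k\rangle.$$
This exceeds $\ln L$ with probability at most $\delta/2$. Apply this to both keys of pair $I'$. Except with a further probability $\delta$,
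$$h(k_I)\le\Gamma_J/w_{k_I}(G)\le LH,\qquad h(q_I)\le LH.$$
Except with a further probability $\delta$, we also have $H\le\ln(1/\delta)/\theta$. Both hashes are then at most $\tau=2L\ln(1/\delta)/t$.

**Both rows are stored.** The expected number of rows of a table with hash at most $\tau$ is at most $N\tau\le\delta s$. By Markov's inequality, both sketches store all such rows, except with probability $2\delta$.

Thus, with probability at least $1-5\delta$, pair $I=I'$ is in the join of the sketches. Its merged key has the smallest hash in the whole join, so the estimator returns it. ∎

**Truncation.** Suppose that $\|m_i\|\le R$ for all $i$. On the coupling event, except with a further probability $\delta$,
$$\ln w_{m_I}(G)=\sigma^2\|m_I\|^2/2+\sigma\langle Z,m_I\rangle\le\sigma^2R^2/2+\sigma Rz.$$
Then $\Gamma_J=Hw_{m_I}(G)$ is below the cutoff in Section 3.4. Discarding later arrivals keeps $J$ and can only raise hash values, so the argument above still applies.

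### A.2 Proof of Theorem 2

**Constants.** Fix a rational $b$ with $\gamma<b<\beta<1/2$. For $\xi>0$, put
$$R^2=(1-2\xi^2)\frac{1-b}{b},\qquad r^2=4bR^2+2\xi^2.$$
Choose $\xi$ small enough that
$$\frac{2(1-2\xi^2)(1-2\xi)}b>c^2,\qquad2R^2(1-\xi)>r^2,\qquad r<2.\tag{1}$$
This is possible because all three inequalities hold at $\xi=0$.

Choose $\omega>0$ with $(1+\omega)(1-b)\le1-\gamma$, and an even integer $\nu\ge8$ with $\omega(\nu/3-1)\ge1$. Let $d=O(\log N)$ be at least $6\xi^{-2}\ln N$, with $bd$ an integer. Implicit constants below depend only on $c$ and $\gamma$.

**Rows.** An item is a triple $(v,\varphi,x)$, consisting of a vector $v\in\{\pm d^{-1/2}\}^d$, a *tag* $\varphi\in(\mathbb R/2\pi\mathbb Z)^\nu$, and a value $x\in\{\pm1\}$. Its key is
$$\Big(Rv,\ \tfrac{\xi}{\sqrt\nu}(\cos\varphi_1,\sin\varphi_1,\dots,\cos\varphi_\nu,\sin\varphi_\nu)\Big).$$

Let $S(e)=\sum_{i\le\nu}\cos e_i$. Let $\Lambda$ be the symmetric triangular probability density on $[1/t,3/t]$, and put
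$$F_0(u)=\tfrac12\big(\Lambda(u)+\Lambda(-u)\big),\qquad F_1(u)=\operatorname{sign}(u)F_0(u).$$
For uniform $e$, the variable $S(e)$ is symmetric. Its characteristic function $J_0^\nu$ is nonnegative and integrable, so its density is continuous and positive at 0. Hence $\zeta=\mathbb E\,F_0(S(e))$ is bounded below by a positive constant for large $t$.

Under $P_\pm$, the first item $(v,\varphi,x)$ is uniform. The second item $(v',\varphi',y)$ is generated as follows:

- Obtain $v'$ by flipping a uniformly random set of exactly $bd$ coordinates of $v$.
- Draw $e$ with density $F_0(S(e))/\zeta$, and put $\varphi'=\varphi+e$.
- Put $y=\pm x\operatorname{sign}S(e)$.

Both marginals are uniform. Use $n=3t$ planted pairs and $D=N-3t\ge N/2$ private items.

**The join.** Match keys at distance at most $r$. Let $m(k,q)$ agree with $(k+q)/(2(1-b))$ in the first $d$ coordinates and vanish elsewhere. If that point is not within distance 1 of both keys, use the midpoint instead.

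By Hoeffding's inequality, with probability $1-O(1/N)$, any two vectors $v$ that do not form a planted pair have inner product at most $\xi$ in absolute value. By (1), such rows do not join.

A planted pair has squared distance $r^2-2\xi^2S(e)/\nu$. It therefore joins exactly when $S(e)>0$, which has probability $1/2$. With probability $1-o(1)$, the join has between $t$ and $2t$ rows, and its columns have variance at least $1/2$. On the join, $y=\pm x$.

Since $\langle v,v'\rangle=1-2b$, every joined pair satisfies
$$\|m-k\|^2=\|m-q\|^2=\frac{R^2b}{1-b}+\xi^2=1-\xi^2,\qquad\|m\|^2=\frac{R^2}{1-b}=\frac{1-2\xi^2}b.$$
Two different merged keys have inner product at most $R^2\xi/(1-b)^2\le2\xi\|m\|^2$. By (1), the join is $c$-separated.

All the required distance inequalities have slack $\Omega(1/t)$, so they survive rounding each coordinate to $O(\log N)$ bits. For large $t$, a correct scheme must therefore make the distance in Lemma 2 at least $1/4$.

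**Bounding $\lambda$.** Write $f=f_0+xf_1$ and $f'=f'_0+yf'_1$, where the components depend only on the vector and the tag. Let $Q$ be the operator that averages over flips of exactly $bd$ coordinates. Let $K_j$ be convolution with $F_j(S(e))$ on the torus. Then
$$\bar P(f,f')=\zeta^{-1}\langle f_0,(Q\otimes K_0)f'_0\rangle,\qquad\Delta(f,f')=\zeta^{-1}\langle f_1,(Q\otimes K_1)f'_1\rangle.$$

Let $C_\tau$ be convolution with $e^{i\tau S(e)}$. The transforms $\widehat F_j$ are integrable, so Fourier inversion gives
$$K_j=\frac1{2\pi}\int\widehat F_j(\tau)\,C_\tau\,d\tau.\tag{2}$$
The eigenvalues of $C_\tau$ have moduli $\prod_{i\le\nu}|J_{n_i}(\tau)|$, for integers $n_1,\dots,n_\nu$. Landau's bound yields $\|C_\tau\|\le\min(1,|\tau|^{-\nu/3})$. Moreover,
$$|\widehat F_1(\tau)|=\Big|\int\Lambda(u)\sin(\tau u)\,du\Big|\le3|\tau|/t.$$
Since $\nu\ge8$ and $\|Q\|\le1$, we obtain $\lambda=O(1/t)$.

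**Bounding $\Phi$.** Let $f,f'$ take values in $[0,1]$ and have means at most $p$. The same is then true of $f_0,f'_0$. Split the integral (2) for $K_0$ at $|\tau|=t^\omega$, and use $|\widehat F_0|\le1$.

The outer part has operator norm $O(t^{-\omega(\nu/3-1)})=O(1/t)$. It contributes $O(p/t)$.

The inner part has a kernel bounded by $t^\omega$ in absolute value. Since $f_0$, $f_0'$ and $Q$ are nonnegative, it contributes at most $O(t^\omega)\langle\bar f,Q\bar f'\rangle$, where $\bar f,\bar f'$ are the averages of $f_0,f'_0$ over tags.

A binomial variable with parameters $d,b$ equals its mode $bd$ with probability at least $1/(d+1)$. Thus $Q$ is entrywise at most $d+1$ times the operator for independent flips. Hypercontractivity now gives
$$\Phi(p)=O\big(p/t+d\,t^\omega p^{1/(1-b)}\big).$$

**Conclusion.** Lemma 2, with $p=3s/D\le6s/N$, implies
$$1/4\le O\big(p+d\,t^{1+\omega}p^{1/(1-b)}\big).$$
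Hence $p=\Omega\big((d\,t^{1+\omega})^{-(1-b)}\big)=\Omega(t^{\gamma-1}/d)$, and so $s=\Omega(Nt^{\gamma-1}/\log N)$. ∎

### A.3 Proof of Corollary 1

For the upper bound, rescale so that $r=2$, and merge keys at their midpoints. Since $\kappa>2$, different joined pairs share no row. Their midpoints satisfy
$$4\|m-m'\|^2=\|k-k'\|^2+\|k-q'\|^2+\|q-k'\|^2+\|q-q'\|^2-\|k-q\|^2-\|k'-q'\|^2\ge16\kappa^2-8.$$
Theorem 1 applies with $c^2=4\kappa^2-2$.

For the lower bound, fix $0<\gamma<b<1/(2\kappa^2)$ with $b$ rational. Choose $\xi>0$ with $2(1-\xi)>4b\kappa^2$. Use the items of Appendix A.2, but let the key be $v$ alone, and let the value encode $x$ and the rounded tag.

With radius $2\sqrt b$, all $3t$ planted pairs join, and with probability $1-o(1)$ the join has gap $\kappa$. Any joined row reveals the choice of $P_\pm$ through $xy\operatorname{sign}S(\varphi'-\varphi)$. The bounds on $\lambda$ and $\Phi$ are unchanged, so the same conclusion holds. ∎

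### A.4 Proof of Theorem 3

Let $\eta=1/(25\kappa^2)<1/100$, and let $d$ be the largest even integer at most $\log_2N$. We may assume that $\eta d$ exceeds a large absolute constant, since otherwise the claimed bound is constant.

**Codes.** Choose linear codes $C_0\subset C\subset\mathbb F_2^d$, of dimensions $d/2$ and $d/2+1$, such that every nonzero vector in $C$ or $C_0^\perp$ has weight greater than $d/10$. At most $2^{0.47d}$ vectors have weight at most $d/10$. A random choice therefore fails with probability at most $3\cdot2^{-0.03d}<1$. Fix $v\in C\setminus C_0$.

**Tables.** An item is a coset $a\in\mathbb F_2^d/C_0$. It contributes a *block* of rows, in which the keys in $a$ have value $+1$ and the keys in $a+v$ have value $-1$.

Let $a$ be uniform, and let $e$ have independent Bernoulli$(\eta)$ coordinates. Under $P_+$, put $a'=a+e$. Under $P_-$, put $a'=a+v+e$. Use $D=\lceil e^{\eta d/4}\rceil$ private items and $n=99D$ planted pairs. Each table has $100D\cdot2^{d/2+1}\le N$ rows.

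With probability at least $0.95$, both of the following hold:

- Every noise vector has weight at most $2\eta d$. By the Chernoff bound, this fails with probability at most $ne^{-\eta d/3}$.
- Any two blocks that do not form a planted pair are at Hamming distance greater than $d/10$. Their key sets are independent uniform cosets of $C$, so this fails with probability $O(D^22^{-0.03d})$.

Set $r^2=2\eta d$. Squared Euclidean distance is Hamming distance, so each key $k$ in a planted block joins $k+e$. Every other pair of keys has squared distance at least
$$d/10-2\eta d\ge0.08d=\kappa^2r^2.$$
The join therefore has gap $\kappa$ and contains 99% of each table. Its columns are balanced, with correlation $+1$ under $P_+$ and $-1$ under $P_-$.

**Applying Lemma 2.** Both $P_+$ and $P_-$ act by convolution on $\mathbb F_2^d/C_0$. At the character indexed by $\chi\in C_0^\perp$, their eigenvalues have modulus $(1-2\eta)^{|\chi|}$. For $\chi\ne0$, this is at most $\lambda_0=e^{-\eta d/5}$. Hence
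$$\lambda\le\lambda_0,\qquad\Phi(p)\le p^2+\lambda_0p.$$
For a correct scheme, Lemma 2 gives
$$1/4\le99D\,(4\lambda_0p+p^2)=O\big(se^{-\eta d/5}+s^2e^{-\eta d/4}\big).$$
Thus $s=\Omega(e^{\eta d/8})=\Omega(N^{\eta/6})=\Omega(N^{1/(150\kappa^2)})$.

Finally, delete all rows with value $-1$. Then 99% of the remaining rows join under $P_+$, and none join under $P_-$. This proves the same bound for joinability. ∎
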